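# Randomized Accelerated Methods: Every Spectral-level Rate, with Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-level analysis gives exact rates for momentum methods on quadratic objectives, even when the condition number $\kappa$ is mis-estimated. However, the methods that are fastest in this analysis can fail to converge on other smooth strongly convex functions. The fastest published method with prescribed coefficients that converges on all of them has asymptotic factor about $1-\sqrt{2/\kappa}$, against $1-2/\sqrt\kappa$ for the Chebyshev method. We show that this gap disappears when the coefficients are drawn at random before the run. Every family of spectral-level rates is then compatible with global convergence, in any dimension and for every $\kappa$, with one gradient per step and no feedback. This gives the exact Chebyshev rate when $\kappa$ is known, and the exact optimal slowdown when only a range for $\kappa$ is known. We also show that the randomness is necessary.

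## 1 Introduction

On a quadratic objective, a momentum method multiplies each eigen-component of the error by a polynomial in the eigenvalue. Liu and Belkin [1] computed these polynomials for the Chebyshev method, the heavy ball method (SOR) and Nesterov's method. They treated the condition number as a free parameter, and proved exponential convergence in every eigen-space for every value of that parameter. Part of their motivation is that a smooth function is nearly quadratic close to a minimizer.

For this motivation to apply, the method must first get close to the minimizer. The heavy ball method can instead cycle on a smooth strongly convex function [2], and no constant tuning of it is accelerated on the whole class [3]. Methods that always converge have been slower on quadratics. The triple momentum method [4] has factor $1-1/\sqrt\kappa$, which is optimal as a uniform guarantee [5]. Exact uniform rates of other stationary methods are given in [6].

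The closest earlier work is that of Van Scoy and Lessard [7], who optimize the local rate subject to global convergence. Their method has asymptotic factor $1-(\sqrt2+o(1))/\sqrt\kappa$ on $C^2$ functions, and they ask for the best possible factor. Altschuler and Parrilo [8] reach the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with random step sizes, under a separability assumption on the objective. Randomized heavy ball schedules for smooth convex functions are studied in [9].

In this paper we determine which spectral-level rates are compatible with global convergence. Like the methods of [1], ours use no function values, inner products or tests, so they cannot detect a bad run and discard it. The answer is that global convergence imposes no restriction on the rates, provided that the coefficients may be random.

Our construction replaces Hessian-vector products by difference quotients of the gradient, as in Jacobian-free Newton–Krylov methods [10]. Randomizing a step length so that an expectation can be integrated exactly is an idea from nonsmooth optimization [11, 12]. The new ingredient is a sampling rule under which consecutive difference quotients are *symmetric on average*, although the objective need not have a Hessian.

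**Our Contribution.**

- We realize any residual polynomial of degree $n$ by a randomized method that uses $n$ gradients. On quadratics, its output is the same for every draw. If the polynomial is bounded on the spectral interval, the root-mean-square error grows by at most $O(n^4)$ on every function of the class.
- We deduce that all spectral-level rates, including those of [1], are attained by methods that converge on every smooth strongly convex function. In particular, the constant $\sqrt2$ of [7] improves to the optimal constant $2$.
- When only $\kappa\in[\kappa_0,\kappa_1]$ is known, we find the optimal slowdown exactly. It is logarithmic in $\kappa_1/\kappa_0$.
- We show that a deterministic method whose rate is close to the Chebyshev rate amplifies the error exponentially on some strongly convex function.

These are results about exact arithmetic. The construction uses extremely small displacements, and we do not propose it for floating point computation.

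**Organization.** Section 2 fixes the model. Section 3 introduces the randomized recurrence, and Section 4 builds globally convergent methods from it. Section 5 treats an uncertain condition number, and Section 6 treats deterministic methods. All proofs are in the Appendix.

## 2 Preliminaries and Notations

Let $\mathcal W$ be a real Hilbert space. For $0\le\alpha<1$, let $\mathcal F_\alpha$ be the class of $\alpha$-strongly convex functions on $\mathcal W$ that have a $1$-Lipschitz gradient and a minimizer $w^*$. The condition number is $\kappa=1/\alpha$.

Let $\mathcal G_\alpha\subset\mathcal F_\alpha$ consist of the functions with a Hölder continuous Hessian in some neighborhood of $w^*$. For these we write $H=\nabla^2f(w^*)$. Hessian eigenvalues are denoted by $\lambda$, so the variable $\mu$ of [1] is $1-\lambda$.

**Definition 1 (Schedule).** A *schedule* consists of real coefficients $h_{ij},h'_{kj}$. It generates query points and outputs by
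$$x_i=w_0-\sum_{j<i}h_{ij}\nabla f(x_j),\qquad w_k=w_0-\sum_{j<k}h'_{kj}\nabla f(x_j).$$
In a *randomized schedule*, the coefficients are drawn before the run from a law that does not depend on $f$, $w_0$ or $\mathcal W$. The *rate* of a run is $\liminf_k-\frac1k\log\|w_k-w^*\|$.

Such methods are called oblivious in [13]. On a quadratic, $w_k-w^*=P_k(H)(w_0-w^*)$, where $P_k$ is a *residual polynomial*: $\deg P_k\le k$ and $P_k(0)=1$.

**Definition 2 (Chebyshev number [1]).** $Ch_\alpha(P)=\max_{\lambda\in[\alpha,1]}|P(\lambda)|$.

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind. We put
$$\ell_a(\lambda)=\frac{1+a-2\lambda}{1-a},\qquad C_{a,n}(\lambda)=\frac{T_n(\ell_a(\lambda))}{T_n(\ell_a(0))},\qquad r(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Then $|C_{a,n}|\le1$ on $[0,1]$, and $Ch_a(C_{a,n})\le 2e^{-nr(1/a)}$. We use the following classical facts [14, 15].

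**Proposition 1.** The $U_j$ are orthonormal for the semicircle probability measure on $[-1,1]$, and $|U_j|\le j+1$ there. If $\deg P\le n$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le n^2$ on $[-1,1]$ and $|P|\le|T_n|$ on the rest of the real line.

**Proposition 2.** Let $\omega_{[a,b]}$ be the probability measure with density $1/(\pi\sqrt{(x-a)(b-x)})$. Then
$$\int\log|x-z|\,d\omega_{[a,b]}(x)=\log\frac{b-a}4+g_{[a,b]}(z).$$
Here $g_{[a,b]}$ is nonnegative on $\mathbb C$, vanishes on $[a,b]$, and equals $\operatorname{arccosh}\frac{a+b-2z}{b-a}$ for real $z<a$.

## 3 A Randomized Chebyshev Recurrence

Let $\psi:\mathcal W\to\mathbb R$ have a $1$-Lipschitz gradient $F$. Convexity is not needed here. Fix $R>0$, draw $\xi_0,\xi_1,\dots$ independently and uniformly from $[0,1]$, and set
$$\tau_j=\exp\big(-R(j+\xi_j)\big).$$
Given $z_0,u_0\in\mathcal W$ and $u_{-1}=0$, iterate
$$z_{j+1}=z_j+\tau_ju_j,\qquad S_j=\frac{F(z_{j+1})-F(z_j)}{\tau_j},\qquad u_{j+1}=2S_j-u_{j-1}.\tag{1}$$
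Each step needs one new gradient. If $\psi$ is quadratic with Hessian $B$, then $S_j=Bu_j$ and $u_j=U_j(B)u_0$ for every draw.

**Theorem 1 (Stability in mean square).** *If $R>20n^3$, then for every such $\psi$ and every $j\le n$,*
$$\mathbb E\|u_j\|^2\le\frac{(j+1)^2}{1-20n^3/R}\,\|u_0\|^2 .$$

As $R\to\infty$ this becomes the exact bound for quadratics, since $U_j(1)=j+1$.

**The role of the sampling rule.** Consider the energy $E_j=\|u_j\|^2-\langle u_{j-1},u_{j+1}\rangle$. Its increment is
$$E_{j+1}-E_j=2\big(\langle S_j,u_{j+1}\rangle-\langle S_{j+1},u_j\rangle\big).\tag{2}$$
For a quadratic this vanishes, because $B$ is symmetric. For general $\psi$ it need not be small, however short the steps are. But up to a small remainder, it is a total derivative with respect to $\log\tau_j$. It therefore averages out when $\log\tau_j$ is uniform on a long interval.

**Realizing a given polynomial.** Let $f\in\mathcal F_\alpha$, and let $P$ be a residual polynomial of degree at most $n$, where $n\ge2$. The function $\tilde f=(f-\frac\alpha2\|\cdot\|^2)/(1-\alpha)$ is convex with a $1$-Lipschitz gradient. By cocoercivity, $\psi=\frac12\|\cdot\|^2-2\tilde f$ has a $1$-Lipschitz gradient. Expand
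$$\frac{1-P(\lambda)}{\lambda}=\sum_{j=0}^{n-1}b_jU_j(\ell_\alpha(\lambda)).$$

**Definition 3 (Block).** The *block* for $(P,\alpha,n)$, started at $w$, runs (1) with $R=40n^3$, $z_0=w$ and $u_0=\nabla f(w)$. It returns $w^+=w-\sum_{j<n}b_ju_j$.

In a block,
$$(1-\alpha)S_j=(1+\alpha)u_j-\frac2{\tau_j}\big(\nabla f(z_{j+1})-\nabla f(z_j)\big).$$
So a block is a randomized schedule with the $n$ query points $z_0,\dots,z_{n-1}$.

**Theorem 2 (Realization).** *If $f$ is quadratic, then $w^+-w^*=P(H)(w-w^*)$ for every draw. For every $f\in\mathcal F_\alpha$,*
$$\big(\mathbb E\|w^+-w^*\|^2\big)^{1/2}\le16n^4\max\{1,Ch_\alpha(P)\}\,\|w-w^*\|.$$

## 4 Spectral-level Rates beyond Quadratics

A block loses at most a polynomial factor, so a vanishing fraction of gradient descent steps can repair the loss.

Fix $\alpha_0\in[0,1)$ and residual polynomials $P_n$ with $\deg P_n\le n$. Put $N_n=\max\{1,Ch_{\alpha_0}(P_n)\}$, and assume that $\log N_n=o(n)$. This only asks that the polynomials do not themselves grow exponentially on $[\alpha_0,1]$. For a parameter $\theta\ge0$, let
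$$L_n=\log(16n^4N_n),\qquad m_n=\big\lceil\theta n+\sqrt{nL_n}\,\big\rceil .$$

**The method.** For $n=2,3,\dots$, stage $n$ runs the block for $(P_n,\alpha_0,n)$ with fresh randomness, and then takes $m_n$ gradient descent steps of size $1$. The output $w_k$ is the end point of the last stage completed within $k$ gradient evaluations, or $w_0$ if there is none.

**Theorem 3 (Transfer of spectral-level rates).** *Let $\alpha\ge\alpha_0$ and $\alpha>0$.*

*(a) There are $C,c>0$, independent of $f$, $w_0$ and $\mathcal W$, such that for every $f\in\mathcal F_\alpha$,*
$$\mathbb E\|w_k-w^*\|^2\le Ce^{-c(\theta k+k^{3/4})}\|w_0-w^*\|^2 .$$
*In particular, $w_k\to w^*$ almost surely.*

*(b) For every $f\in\mathcal G_\alpha$ and every $w_0$, almost surely*
$$\limsup_{k\to\infty}\frac1k\log\|w_k-w^*\|\le\frac1{1+\theta}\limsup_{n\to\infty}\frac1n\log\|P_n(H)\| .$$

With $\theta=0$, no spectral-level rate is lost. With a small $\theta>0$, the global convergence is exponential as well.

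**Remark 1.** The three families of [1] satisfy $|P_n|\le1$ on $[0,1]$ for every choice of their parameter [1, Theorems 3, 4 and 9]. We may therefore take $\alpha_0=0$. The resulting schedules keep the rates of [1] in both the strongly convex and the non-strongly convex regime. They converge on every smooth strongly convex function, whatever its condition number.

**Corollary 1 (Known condition number).** *Let $\kappa>1$.*

*(a) Some randomized schedule converges almost surely on $\mathcal F_\alpha$ for every $\alpha>0$, and almost surely has rate at least $r(\kappa)$ on each $f\in\mathcal G_{1/\kappa}$.*

*(b) For every $\varepsilon>0$, some randomized schedule converges exponentially in mean square on $\mathcal F_{1/\kappa}$, and almost surely has rate at least $r(\kappa)-\varepsilon$ on each $f\in\mathcal F_{1/\kappa}$ that is $C^2$ near $w^*$.*

*(c) There are a quadratic in $\mathcal F_{1/\kappa}$ and a starting point on which every schedule has rate at most $r(\kappa)$.*

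For randomized schedules, the minimax factor asked for in [7] is thus $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. As in [7], these are asymptotic rates for each fixed function. They do not improve the uniform guarantee of [4, 5].

## 5 Parametrized Methods with the Optimal Slowdown

Suppose now that we only know $\kappa\in[\kappa_0,\kappa_1]$.

**Definition 4 (Slowdown).** A schedule has *slowdown at most $\sigma$* if, for every $\kappa\in[\kappa_0,\kappa_1]$, every $f\in\mathcal G_{1/\kappa}$ and every $w_0$, its rate is almost surely at least $r(\kappa)/\sigma$.

Theorem 3 reduces the search for the best slowdown to a problem about polynomials. We solve it by the potential-theoretic approach used for fast decreasing polynomials [16].

**Theorem 4 (Optimal slowdown).** *For $2\le\kappa_0\le\kappa_1$, the least slowdown of a randomized schedule is exactly*
$$\Gamma=\frac1{r(\kappa_1)}\int_1^{\kappa_1}\frac{r(\max\{x,\kappa_0\})}{\pi\sqrt{(x-1)(\kappa_1-x)}}\,dx .$$
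*The lower bound holds already for quadratics. The value $\Gamma$ is attained by a schedule that converges almost surely on $\mathcal F_\alpha$ for every $\alpha>0$.*

**Comparison with a single parameter.** Let $\kappa_0\to\infty$ with $q=\kappa_1/\kappa_0$ fixed. Since $r(\kappa)\sim2/\sqrt\kappa$,
$$\Gamma\to\frac2\pi\Big(\sqrt q\,\arcsin\frac1{\sqrt q}+\operatorname{arccosh}\sqrt q\Big)=\frac{\log q}\pi+O(1).$$
For $q=10^6$ the limit is below $5.5$. In the same limit, balancing the exponents $\Delta$ and $\Delta-\Theta$ of [1] for one fixed parameter gives a slowdown of order $q^{1/4}$. The optimal method spreads its steps over a whole distribution of parameters.

## 6 Deterministic Schedules

For a deterministic schedule, let $A_k$ be the supremum of $\|w_k-w^*\|/\|w_0-w^*\|$ over all $f\in\mathcal F_\alpha$ on $\mathbb R^{k+1}$ and all $w_0\ne w^*$. This number controls the residual polynomial even at negative eigenvalues, which no convex function has.

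**Theorem 5 (Randomness is necessary).** *Let $\alpha=1/\kappa\in(0,1)$ and $k\ge1$.*

*(a) If $\lambda<\alpha$ and $\eta:=\sqrt{(\alpha-\lambda)/(1-\lambda)}<1/\sqrt2$, then $|P_k(\lambda)|\le A_k(1-\sqrt2\,\eta)^{-k}$.*

*(b) There is an absolute constant $\delta>0$ with the following property. If $\kappa\ge10^4$ and $Ch_\alpha(P_k)\le e^{-(1-\delta)kr(\kappa)}$, then $A_k>e^{k/25}$.*

*(c) If the hypothesis of (b) holds for infinitely many $k$, then the outputs are unbounded for some $f\in\mathcal F_\alpha$ on $\ell^2$ and some $w_0$.*

So Corollary 1(a) is false for deterministic schedules, and remains false after a small constant fraction of the rate is given up.

**Remark 2.** Theorems 2 and 5 both apply to the block for $C_{\alpha,k}$ when $\kappa\ge 10^4$ and $k$ is large. For every fixed draw, some function amplifies the error by more than $e^{k/25}$. For every fixed function, the root-mean-square amplification is at most $16k^4$.

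## A Appendix: Proof of Theorems

**Lemma 1 (Symmetry on average).** *Let $F=\nabla\psi$ be $1$-Lipschitz. Fix $z,u,u_-\in\mathcal W$ and $0<s\le t_0$. For $t\in[t_0,e^Rt_0]$ define*
$$y=z+tu,\qquad S=\frac{F(y)-F(z)}t,\qquad v=2S-u_-,\qquad S_+=\frac{F(y+sv)-F(y)}s .$$
*If $\log t$ is uniformly distributed on its range, then with $M=2\|u\|+\|u_-\|$,*
$$\Big|\mathbb E\big[\langle S_+,u\rangle-\langle S,v\rangle\big]\Big|\le\frac{13M^2}{4R}.$$

*Proof.* The maps $t\mapsto F(y)$, $t\mapsto S$ and $t\mapsto v$ are Lipschitz with values in a Hilbert space. So they are differentiable almost everywhere and are integrals of their derivatives. Primes denote derivatives in $t$.

From $F(y)=F(z)+tS$ and $v'=2S'$ we get
$$(F(y))'=S+\tfrac t2v'.\tag{3}$$
Both $(F(y))'$ and $S$ have norm at most $\|u\|$. Hence
$$\|v'\|\le\frac{4\|u\|}t\le\frac{2M}t,\qquad\|S_+\|\le\|v\|\le M .$$

Define the Lipschitz function
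$$D(t)=\frac{\psi(y+sv)-\psi(y)}s-\langle F(y),v\rangle .$$
Smoothness gives $|D|\le sM^2/2$. By the chain rule,
$$D'=\frac{\langle F(y+sv),u+sv'\rangle-\langle F(y),u\rangle}s-\langle F(y),v'\rangle-\langle(F(y))',v\rangle .$$
The first two terms together equal $\langle S_+,u\rangle+s\langle S_+,v'\rangle$. Substituting (3) in the last term, we obtain
$$\langle S_+,u\rangle-\langle S,v\rangle=\tfrac t4\big(\|v\|^2\big)'+D'-s\langle S_+,v'\rangle .\tag{4}$$

We integrate (4) against the density $dt/(Rt)$ on $[t_0,t_1]$, where $t_1=e^Rt_0$. The first term gives $(\|v(t_1)\|^2-\|v(t_0)\|^2)/(4R)$, whose absolute value is at most $M^2/(4R)$. For the second term, integration by parts gives
$$\frac1R\left|\Big[\frac Dt\Big]_{t_0}^{t_1}+\int_{t_0}^{t_1}\frac D{t^2}\,dt\right|\le\frac1R\cdot\frac{sM^2}2\cdot\frac2{t_0}\le\frac{M^2}R .$$
The third term contributes at most $\frac1R\int_{t_0}^\infty2sM^2t^{-2}\,dt\le2M^2/R$. The three bounds sum to $13M^2/(4R)$. ∎

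### A.1 Proof of Theorem 1

Since $\|S_j\|\le\|u_j\|$, every draw satisfies $\|u_j\|\le3^j\|u_0\|$. So all expectations below are finite.

Substituting $u_{j-1}=2S_j-u_{j+1}$ in $E_j$, and $u_{j+2}=2S_{j+1}-u_j$ in $E_{j+1}$, gives
$$E_j=\|u_j\|^2+\|u_{j+1}\|^2-2\langle S_j,u_{j+1}\rangle,$$
$$E_{j+1}=\|u_j\|^2+\|u_{j+1}\|^2-2\langle S_{j+1},u_j\rangle .$$
This proves (2). The first identity also gives
$$E_j\ge\big(\|u_{j+1}\|-\|u_j\|\big)^2.\tag{5}$$

Condition on $\tau_0,\dots,\tau_{j-1}$ and on $\tau_{j+1}$. This fixes $z_j,u_j,u_{j-1}$ and leaves the law of $\tau_j$ unchanged. Apply Lemma 1 with $t=\tau_j$, $s=\tau_{j+1}$ and $t_0=e^{-R(j+1)}$. Writing $\nu_j=(\mathbb E\|u_j\|^2)^{1/2}$, we get from (2) and Minkowski's inequality
$$\mathbb EE_{j+1}\le\mathbb EE_j+\frac{13}{2R}(2\nu_j+\nu_{j-1})^2 .$$

Let $K^2=\|u_0\|^2/(1-20n^3/R)$, so that $\nu_0\le K$. Suppose that $j<n$ and that $\nu_i\le(i+1)K$ for all $i\le j$. Since $E_0=\|u_0\|^2$,
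$$\mathbb EE_j\le\|u_0\|^2+\frac{13}{2R}\cdot9K^2\sum_{i=1}^ji^2\le\|u_0\|^2+\frac{20n^3}RK^2=K^2 .$$
By (5) and Minkowski's inequality, $\nu_{j+1}\le\nu_j+K\le(j+2)K$. The theorem follows by induction. ∎

### A.2 Proof of Theorem 2

Let $p(\lambda)=(1-P(\lambda))/\lambda$. If $f$ is quadratic, then $\psi$ has Hessian $\ell_\alpha(H)$, and $u_j=U_j(\ell_\alpha(H))H(w-w^*)$. Hence
$$w^+-w^*=(I-p(H)H)(w-w^*)=P(H)(w-w^*).$$

For the second claim, put $N=\max\{1,Ch_\alpha(P)\}$. We first show that $|p|\le10n^2N$ on $[\alpha,1]$. If $\alpha\ge n^{-2}$, then $|p|\le2N/\alpha\le2n^2N$. If $\alpha<n^{-2}$, then
$$T_n(\ell_\alpha(0))\le\cosh\Big(n\log\frac{n+1}{n-1}\Big)\le\cosh(\log9)<5 .$$
In that case Proposition 1 gives $|P|\le5N$ on $[0,1]$, and then $|P'|\le10n^2N$ on $[0,1]$. The bound on $p$ follows from the mean value theorem.

By orthonormality,
$$\sum_jb_j^2\le100n^4N^2.\tag{6}$$
Theorem 1 with $R=40n^3$ gives $\sum_{j<n}\mathbb E\|u_j\|^2\le2n^3\|u_0\|^2$, and $\|u_0\|\le\|w-w^*\|$. By Cauchy–Schwarz,
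$$\mathbb E\|w^+-w\|^2\le200n^7N^2\|w-w^*\|^2 .$$
The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 3

Let $e_n$ be the distance to $w^*$ at the start of stage $n$. Since $1\le L_n=o(n)$, we have
$$m_n=\theta n+o(n),\qquad m_n\ge\theta n+\sqrt n,\qquad L_n=o(m_n).$$
While stage $n$ is running, the output has error $e_n$, and the number of gradients used is $k=(1+\theta+o(1))n^2/2$.

*Part (a).* A gradient descent step multiplies the distance to $w^*$ by at most $1-\alpha$. Apply Theorem 2 conditionally on the earlier stages. This gives
$$\mathbb Ee_{n+1}^2\le e^{2(L_n-\alpha m_n)}\,\mathbb Ee_n^2 .$$
We have $L_n\le\alpha m_n/2$ for all large $n$, with a threshold that does not depend on $f$. Hence
$$\mathbb Ee_n^2\le C'e^{-c'(\theta n^2+n^{3/2})}\|w_0-w^*\|^2,$$
which is the stated bound. By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$e_n\le e^{-c'n^{3/2}/4}\quad\text{for all large }n.\tag{7}$$

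*Part (b).* Let $\zeta(t)=\sup_{\|x-w^*\|\le t}\|\nabla^2f(x)-H\|$ for small $t$, and let $B=\ell_{\alpha_0}(H)$. In stage $n$ we have $\|u_j\|\le3^je_n$ and $\tau_j\le e^{-Rj}$. So every $z_j$ lies within distance $3e_n$ of $w^*$.

Once $e_n$ is small, integrating the Hessian along the segment $[z_j,z_{j+1}]$ gives
$$S_j=Bu_j+d_j,\qquad\|d_j\|\le\frac2{1-\alpha_0}\,\zeta(3e_n)\,3^je_n .$$
Solving the recurrence,
$$u_j=U_j(B)u_0+2\sum_{i<j}U_{j-1-i}(B)\,d_i .$$
Moreover, if $w$ is the starting point of the stage, then $\|u_0-H(w-w^*)\|\le\zeta(e_n)e_n$.

Now use $\|U_j(B)\|\le j+1$, the bound (6), and the fact that the gradient descent steps do not increase the error. We obtain a constant $C_1$ such that
$$e_{n+1}\le\big(\|P_n(H)\|+C_1^n\,\zeta(3e_n)\big)\,e_n .\tag{8}$$

By Hölder continuity and (7), the term $C_1^n\zeta(3e_n)$ almost surely tends to zero faster than every exponential in $n$. Take any real $\gamma>\limsup_n\frac1n\log\|P_n(H)\|$. Then $e_{n+1}\le e^{\gamma n}e_n$ for all large $n$, so $\log e_n\le\gamma n^2/2+O(n)$. Dividing by $k$ proves (b). ∎

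### A.4 Proof of Corollary 1

Let $\alpha=1/\kappa$, $P_n=C_{\alpha,n}$ and $\alpha_0=\theta=0$. Part (a) is then Theorem 3.

For (b), fix $n$ so large that $L_n<\alpha m_n$, and repeat stage $n$ forever with fresh randomness. As in A.3, the error decays exponentially in mean square, and so tends to zero almost surely. Inequality (8) applies to each repetition. Since $n$ is fixed and $\zeta(t)\to0$ as $t\to0$, the rate is at least
$$\frac{n\,r(\kappa)-\log2}{n+m_n}.$$
This exceeds $r(\kappa)-\varepsilon$ when $n$ is large.

For (c), let $H$ be multiplication by $\lambda$ on $L^2(\omega_{[\alpha,1]})$, and let $w_0-w^*$ be the constant function $1$. Expand $P_k$ in the orthonormal basis $1,\sqrt2\,T_1\circ\ell_\alpha,\sqrt2\,T_2\circ\ell_\alpha,\dots$. Cauchy–Schwarz gives, for every draw,
$$\|w_k-w^*\|=\|P_k\|_{L^2}\ge\frac{Ch_\alpha(P_k)}{\sqrt{2k+1}}.\tag{9}$$
Since $P_k(0)=1$, Proposition 1 gives $Ch_\alpha(P_k)\ge1/T_k(\ell_\alpha(0))\ge e^{-kr(\kappa)}$. ∎

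### A.5 Proof of Theorem 4

Write $\omega=\omega_{[1,\kappa_1]}$, $a_0=1/\kappa_0$ and $a_1=1/\kappa_1$. Put $\Phi(\lambda)=r(\max\{1/\lambda,\kappa_0\})$, with $\Phi(0)=0$. By definition,
$$\int\Phi(1/x)\,d\omega(x)=\Gamma\,r(\kappa_1).$$
Since $g_{[1,\kappa_1]}(0)=r(\kappa_1)$, Proposition 2 gives
$$\int\log|1-z/x|\,d\omega(x)\ge-r(\kappa_1)\quad\text{for all }z\in\mathbb C,\tag{10}$$
with equality when $z\in[1,\kappa_1]$.

*Step 1: lower bound.* Suppose that a schedule has slowdown at most $\sigma$. Apply (9) for a countable dense set of $\kappa\in[\kappa_0,\kappa_1]$ that contains both end points. Almost surely, for all of these $\kappa$,
$$\limsup_k\tfrac1k\log Ch_{1/\kappa}(P_k)\le-r(\kappa)/\sigma .$$
Fix such a draw. By continuity of $r$,
$$\limsup_k\tfrac1k\log|P_k(1/x)|\le-\Phi(1/x)/\sigma\quad\text{for all }x\in[1,\kappa_1].$$
Also, $|P_k(1/x)|\le1$ on this whole interval for large $k$.

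The function $P_k(1/x)$ is a product of at most $k$ factors of the form $1-z/x$. So (10) and Fatou's lemma give
$$-r(\kappa_1)\le\limsup_k\int\tfrac1k\log|P_k(1/x)|\,d\omega(x)\le-\Gamma\,r(\kappa_1)/\sigma .$$
Hence $\sigma\ge\Gamma$.

*Step 2: $\Phi$ is a mixture of Chebyshev rates.* For $a\in(0,1)$ and $\lambda\in[0,1]$, let $\phi_a(\lambda)=g_{[a,1]}(0)-g_{[a,1]}(\lambda)$. Then $|C_{a,n}|\le2e^{-n\phi_a}$ on $[0,1]$. By Proposition 2,
$$\phi_a(\lambda)=\int_0^{\min\{\lambda,a\}}\frac{dx}{\sqrt{(a-x)(1-x)}}=-\int\log|1-\lambda/y|\,d\omega_{[a,1]}(y).\tag{11}$$

The function $\sqrt{1-x}\,\Phi'(x)$ equals $(x(1-x))^{-1/2}$ for $x<a_0$, and vanishes for $x>a_0$. It is nonincreasing because $a_0\le1/2$. It is therefore a nonnegative mixture of the indicators $\mathbf 1_{\{x<b\}}$ with $b\in(0,a_0]$. For $x<b$ we have
$$1=\frac1\pi\int_x^b\frac{da}{\sqrt{(a-x)(b-a)}}.$$
By Tonelli's theorem and the first formula in (11), there is a nonnegative measure $m$ on $(0,a_0]$ with $\Phi=\int\phi_a\,dm(a)$.

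For $a<a_1$, the restriction of $\phi_a$ to $[a_1,1]$ is a positive constant, and hence a multiple of $\phi_{a_1}$. We replace this part of $m$ by the equivalent atom at $a_1$. Now $m$ is supported on $[a_1,a_0]$, and
$$\Phi(\lambda)=\int\phi_a(\lambda)\,dm(a)\quad\text{for }\lambda\in[a_1,1].\tag{12}$$

For $a\ge a_1$, the second formula in (11) and the equality case of (10) give $\int\phi_a(1/x)\,d\omega(x)=r(\kappa_1)$. Integrating (12) therefore shows that $m$ has total mass $\Gamma$.

*Step 3: the schedule.* For each $J$, choose points $a_{J,1},\dots,a_{J,J}\in[a_1,a_0]$ whose empirical measures converge weakly to $m/\Gamma$. With $J=\lfloor\sqrt n\rfloor$, let
$$P_n=\prod_{i=1}^JC_{a_{J,i},\,J}.$$
Then $\deg P_n\le n$ and $|P_n|\le1$ on $[0,1]$. Since $\phi_a(\lambda)$ is jointly continuous, we have, uniformly on $[a_1,1]$,
$$\log|P_n(\lambda)|\le J\log2-J\sum_i\phi_{a_{J,i}}(\lambda)=-n\,\Phi(\lambda)/\Gamma+o(n).$$
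For $\kappa\in[\kappa_0,\kappa_1]$ we have $\Phi\ge r(\kappa)$ on $[1/\kappa,1]$. So Theorem 3 with $\alpha_0=\theta=0$ gives slowdown at most $\Gamma$, together with convergence on every $\mathcal F_\alpha$ with $\alpha>0$. ∎

### A.6 Proof of Theorem 5

*Step 1: a certificate.* This step is the duality argument of performance estimation [17, 18].

Take $w^*=0$ and write $f=\frac\alpha2\|\cdot\|^2+(1-\alpha)\tilde f$. Regard $w_0,g_0,\dots,g_{k-1}$ as free variables, and run the schedule with $\alpha x_j+(1-\alpha)g_j$ in place of $\nabla f(x_j)$. Then $x_i$ is a linear function of $w_0,g_0,\dots,g_{i-1}$.

Put $y_i=x_i-g_i$, and add an index $*$ with $y_*=g_*=0$. For each simple directed cycle $\pi$ on $\{*,0,\dots,k-1\}$, let
$$I_\pi=\sum_{(i,j)\in\pi}\langle g_i,y_i-y_j\rangle .$$

Suppose that the variables are vectors in $\mathbb R^{k+1}$ with all $I_\pi\ge0$. The pairs $(y_i,g_i)$ are then cyclically monotone, so they lie in the subdifferential of a closed proper convex function [19, Theorem 24.8]. Its Moreau envelope $\tilde f$ is convex with a $1$-Lipschitz gradient. It satisfies $\nabla\tilde f(x_i)=g_i$ and $\nabla\tilde f(0)=0$. So the vectors come from an actual run. Hence $\|w_k\|\le A_k\|w_0\|$, and $w_0=0$ forces all $g_i=0$.

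Fix $C>A_k$. The vector with entries $\|w_k\|^2-C^2\|w_0\|^2$ and $(I_\pi)_\pi$ is a linear function of the Gram matrix of the free variables. As this matrix ranges over the positive semidefinite matrices of trace one, the vector ranges over a compact convex set. By the previous paragraph, this set misses the nonnegative orthant.

Strict separation gives nonnegative multipliers for which the weighted sum of the entries is always negative. By compactness we may perturb the multipliers to be positive. Normalize the first to $1$, and let $c_{ij}$ be the total multiplier of the cycles that use the edge $(i,j)$. These weights are positive and *balanced*, meaning that inflow equals outflow at each index. For all scalar values of the free variables,
$$\Psi_k:=C^2w_0^2-\sum_{i\ne j}c_{ij}\,g_i(y_i-y_j)\ \ge\ w_k^2 .\tag{13}$$

*Step 2: elimination.* We remove the indices $n=k-1,\dots,0$ in turn. Suppose that $\Psi_{n+1}$ is a nonnegative form of the shape (13), with positive balanced weights $c$ on $\{*,0,\dots,n\}$. Put
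$$d=\sum_ic_{in}=\sum_jc_{nj},\qquad\bar g=\frac1d\sum_ic_{in}g_i,\qquad\bar y=\frac1d\sum_jc_{nj}y_j .$$
Define $\Psi_n$ by the weights $c_{ij}+c_{in}c_{nj}/d$ on the remaining indices. These are again positive and balanced. Expanding both forms gives
$$\Psi_{n+1}=\Psi_n-d\,(g_n-\bar g)(y_n-\bar y)=\Psi_n-d\,b\,t+d\,t^2,$$
where $t=g_n-\bar g$ and $b=x_n-\bar g-\bar y$.

Neither $\Psi_n$ nor $b$ depends on $g_n$, and the expression is nonnegative for every $t$. Thus $\Psi_n\ge0$ and $d\,b^2\le4\Psi_n$. Consequently,
$$\sqrt{\Psi_{n+1}}\le\sqrt{\Psi_n}+\sqrt d\,|t|.\tag{14}$$
The process ends with $\Psi_0=C^2w_0^2$.

*Step 3: proof of (a).* Give the free variables the values they take when the schedule runs on $\lambda x^2/2$ from $w_0=1$. Then $w_k=P_k(\lambda)$, and $g_i=-\eta^2y_i$ for all $i$. Balance, followed by Jensen's inequality on the edges entering $n$, gives
$$\Psi_{n+1}=C^2+\frac1{2\eta^2}\sum_{i\ne j}c_{ij}(g_i-g_j)^2\ge\frac{d\,t^2}{2\eta^2}.$$
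With (14), this yields $(1-\sqrt2\,\eta)\sqrt{\Psi_{n+1}}\le\sqrt{\Psi_n}$. By (13),
$$|P_k(\lambda)|\le\sqrt{\Psi_k}\le C(1-\sqrt2\,\eta)^{-k}.$$
Letting $C\downarrow A_k$ proves (a).

*Step 4: proof of (b).* Write $r=r(\kappa)$. For $\kappa\ge10^4$ we have $r\le2.01\sqrt\alpha\le0.0201$. On the half-plane $\operatorname{Re}\eta>0$, the function
$$G(\eta)=P_k\Big(\frac{\alpha-\eta^2}{1-\eta^2}\Big)\Big(\frac{1-\eta}{1+\eta}\Big)^k$$
is analytic and bounded. So $V=\frac1k\log|G|+r$ is subharmonic and bounded above. We have $V(\sqrt\alpha)=0$. On the imaginary axis the argument of $P_k$ lies in $[\alpha,1]$, so $V\le\delta r$ there.

Suppose that $A_k\le e^{k/25}$. On the segment $\Sigma=[1/5,1/4]$,
$$(1+\eta)(1-\sqrt2\,\eta)\ge1.075\,(1-\eta),$$
because the difference of the two sides is concave and is positive at both end points. By (a), on $\Sigma$ we have
$$V\le0.04+0.0201-\log1.075<-0.01 .$$

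Let $\chi$ be the bounded harmonic function on the half-plane minus $\Sigma$ that equals $1$ on $\Sigma$ and $0$ on the imaginary axis. By Hopf's lemma there is an absolute constant $c_0>0$ such that $\chi(t)\ge c_0t$ for $0<t\le0.01$. The maximum principle gives $V\le\delta r-0.01\chi$. At $\eta=\sqrt\alpha$ this implies
$$0\le(2.01\,\delta-0.01\,c_0)\sqrt\alpha,$$
which is false for $\delta=c_0/300$.

*Step 5: proof of (c).* For each $k$ to which (b) applies, choose $f_k\in\mathcal F_\alpha$ on $\mathbb R^{k+1}$ and a starting point whose error is amplified by more than $e^{k/25}$ at step $k$. After translating and rescaling, we may assume that $f_k$ has minimum value $0$ at the origin and that the starting point has norm $1/k$.

The orthogonal sum of the $f_k$ belongs to $\mathcal F_\alpha$ on $\ell^2$, and the starting points form a vector in $\ell^2$. A schedule acts on each summand separately. So $\|w_k\|\ge e^{k/25}/k$ for infinitely many $k$. ∎
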